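# Relaxed Quantile Regression Stalls on Symmetric Noise: The Sample Cost of Unordered Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed Quantile Regression (RQR) learns a prediction interval without specifying which of its two outputs is the upper bound. This permutation invariance was proposed as a way to avoid quantile crossing. We ask how much data training needs before the outputs settle on an order, and what coverage the model has until then. We answer both questions for online SGD in a well-specified linear model with $d$ Gaussian features. From a standard initialization, the two bounds intersect in the middle of the data. Under Gaussian noise and small step sizes, a nominal 90% interval then covers 59.6%. For symmetric or mildly skewed noise with skew parameter $\nu$, leaving this state takes

$$N(d,\nu)=\frac{d^3\log(2+d\nu^2)}{(1+d\nu^2)^2}$$

samples, with matching upper and lower bounds. The cost is thus $d^3$ under symmetric noise and $d\log d$ under a small fixed skew, whereas quantile regression needs order $d$. Separating the two output biases at initialization restores the linear rate.

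## 1. Introduction

A prediction interval is useful only if the trained model covers the target as often as promised. Quantile regression (QR; Koenker & Bassett, 1978) is a popular way to achieve this. It assigns one output to a lower quantile and one to an upper quantile, and its loss is convex.

Pouplin et al. (2024) introduced RQR to remove the need to choose these quantiles. Their loss depends on the outputs $\mu_1,\mu_2$ through the product $(y-\mu_1)(y-\mu_2)$. They show that its pointwise minimizer has the required coverage. They also present its invariance under exchanging the outputs as an advantage: either output may be the upper bound, and the choice may vary between inputs.

A continuous model, however, can exchange its bounds only by passing through an interval of zero width. Conditional coverage therefore still requires a consistent order, and the loss does not say which one to use. *How long does training take to choose an order, and what does the model cover in the meantime?*

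We make three **contributions**. **(1)** We show that RQR and its width-regularized version are drawn to a crossed band, and we compute its coverage (Sections 3.1 and 4). **(2)** We determine the number of samples needed to leave this band, jointly in the dimension and the skew, with no logarithmic gap (Section 3.1). **(3)** We prove that an ordered initialization removes the delay (Section 3.2).

## 2. Background

**Interval objectives.** Fix a coverage level $\alpha\in(0,1)$ and let $\rho_q(x)=x(q-\mathbb I_{x<0})$. QR minimizes $\rho_{(1-\alpha)/2}(y-\mu_1)+\rho_{(1+\alpha)/2}(y-\mu_2)$. For $\lambda\ge0$ and $\hat\alpha=\alpha+2\lambda$, the RQR-W objective is

$$\mathcal L=\rho_{\hat\alpha}\big((y-\mu_1)(y-\mu_2)\big)+\tfrac\lambda2(\mu_2-\mu_1)^2 .$$

Plain RQR is the case $\lambda=0$. We use the name RQR for any fixed $\lambda$.

**Earlier work on RQR.** De Leon et al. (2026a) identify the pointwise target of plain RQR as the interval that preserves the mean. De Leon et al. (2026b) treat linear models, note the label symmetry, and fit from multiple starts. We use their midpoint and gap coordinates. Park et al. (2026) observe crossing when RQR is applied to graph networks and add an ordering penalty. We know of no earlier analysis of the coverage that gradient training of RQR reaches. For comparison, the under-coverage of linear QR is of order $d/n$ with $n$ samples (Bai et al., 2021). The gap we find stays constant for $d\ll n\ll d^3$.

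**Online SGD.** We track a few summary statistics, following Saad & Solla (1995) and Ben Arous et al. (2022). The closest sample complexity result is that of Ben Arous et al. (2021). For one vector on the sphere and a constant step size, they obtain the threshold $d^{k-1}$, up to logarithms, when the risk is flat to order $k\ge3$. That theorem does not cover RQR, where two unconstrained vectors interact and the flatness is created by training. The role of fourth-order terms in double-well objectives is familiar from blind equalization (Godard, 1980; Shalvi & Weinstein, 1990).

**Setting.** Let $X\sim\mathcal N(0,I_d)$ and $Y=\beta^\top X+\zeta$, with $|\beta|$ fixed and $\zeta$ independent of $X$. Fix a positive Schwartz density $f_1$, with even part $f$ and odd part $h$. The noise has density

$$f_\nu=f+\nu h,\qquad |\nu|\le1 .$$

Equivalently, a draw from $f_1$ has its sign flipped with probability $(1-\nu)/2$, as in the experiments of Sesia & Romano (2021).

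The model is $\mu_j(x)=b_j+w_j^\top x$. It contains the pointwise RQR minimizer, which is a band of constant width. In the *standard initialization*, the entries of $w_1,w_2$ are independent $\mathcal N(0,1/d)$ and the biases are $O_P(d^{-1/2})$, possibly zero. Training takes $n$ SGD steps, each on one fresh sample, with deterministic step sizes $\eta_t$. Limits are taken as $d\to\infty$, and $n$, $\nu$ and $\eta_t$ may depend on $d$.

**Evaluation.** Let $\mathrm{cov}(x)$ be the probability that $Y$ lies between the final two outputs, in either order, given $X=x$. We consider the marginal coverage $\mathrm{PICP}=\mathbb E_X\,\mathrm{cov}(X)$ and the conditional coverage error $\mathrm{CCE}=\mathbb E_X|\mathrm{cov}(X)-\alpha|$.

## 3. The Cost of Unordered Bounds

### 3.1 Highlighting the Limitation of Permutation Invariance

Let $Z$ be standard normal and independent of $\zeta\sim f$. Define $s_*>0$ and $\alpha_\times$ by

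$$\mathbb E\big[Z^2\,\mathbb I_{|\zeta|<s_*|Z|}\big]=\alpha,\qquad \alpha_\times=\mathbb P(|\zeta|<s_*|Z|). \tag{1}$$

The first expectation increases strictly from 0 to 1 in $s_*$, so $s_*$ is unique. A *crossed band* is a model with bounds $\beta^\top x\pm\theta^\top x$, where $|\theta|=s_*$. Its width vanishes on a hyperplane. Its coverage is $\alpha_\times$, which is always below $\alpha$ by (6) below.

**Theorem 3.1 (RQR Stalls at a Crossed Band).** *For every $\epsilon>0$ there are $\nu_0,\gamma_0,t_0,c_0>0$ with the following property. Let $|\nu|\le\nu_0$, let $(\eta_t)$ be any schedule in $[0,\gamma_0/d]$, and let $n=o(N(d,\nu))$. Then, from the standard initialization:*

*(a) $\mathbb P_X(\mu_1(X)>\mu_2(X))\to1/2$ in probability, and $\mathrm{CCE}\ge c_0$ with probability tending to one.*

*(b) If $\sum_t\eta_t\ge t_0$, then $|\mathrm{PICP}-\alpha_\times|\le\epsilon$ with probability tending to one.*

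The theorem allows warm-up, decay and cyclic schedules. The value $\alpha_\times$ does not depend on $\lambda$, so the width penalty does not help.

For the converse, $h$ must act differently from a shift of the noise. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put

$$I_1[w]=\int_0^\infty y\,w(y)\big(\hat\alpha-2\bar\Phi(y/s_*)\big)dy,\qquad I_2[w]=\int_0^\infty y^2w(y)\varphi(y/s_*)\,dy .$$

We call the skew *nondegenerate* if $I_1[f']I_2[h]\ne I_1[h]I_2[f']$. Proposition 4.2 gives a simple sufficient condition.

**Theorem 3.2 (The Threshold is Sharp).** *Suppose that $\nu=0$ or that the skew is nondegenerate. There is $\nu_0>0$ such that, if $|\nu|\le\nu_0$ and $n/N(d,\nu)\to\infty$, then the constant step size*

$$\eta=(N/n)^{1/3}\,\frac{\nu^2+1/d}{d}$$

*gives $\mathrm{CCE}\to0$ in probability from the standard initialization.*

### 3.2 Proposed Resolution: Ordered Initialization

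The delay comes from leaving the order to be chosen by training. It is enough to choose it at initialization, and the initial width need not be correct.

**Theorem 3.3 (Linear Sample Complexity).** *Let $n/d\to\infty$ and $\eta=(nd)^{-1/2}$. Then $\mathrm{CCE}\to0$ in probability in both of the following cases.*

*(a) RQR is started from standard slopes and biases $b_2=-b_1=b_\circ$, for any fixed $b_\circ>0$, and $|\nu|\le\nu_0(b_\circ)$.*

*(b) QR is started from the standard initialization.*

**Table 1. Order of the sample size for conditional coverage.** The middle row has matching lower bounds.

| Method | Symmetric noise | Small fixed skew |
|---|---|---|
| QR | $d$ | $d$ |
| RQR, standard initialization | $d^3$ | $d\log d$ |
| RQR, ordered initialization | $d$ | $d$ |

### 3.3 Gradient Analysis of the Crossed Band

We describe the mechanism informally here. All proofs are in Appendix A.

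Write $(\mu_2-\mu_1)/2=b+\theta^\top x$. The ratio $\tau=b/|\theta|$ measures how far the crossing lies from the center of the data, and initially $\tau=O_P(d^{-1/2})$. Missed targets widen the interval. By Gaussian integration by parts, however, they enlarge $b$ and $\theta$ at the same relative rate to first order. The interval therefore widens until (1) holds, while the crossing stays where it was.

After that, the mean change in $\tau$ per step is approximately

$$\eta\,(k_1\tau^3+k_2\nu^2\tau)-k_3\,d\eta^2\tau,\qquad k_1,k_2,k_3>0 .$$

The skew term arises because asymmetric noise couples the gap to the midpoint. The last term arises because gradient noise lengthens $\theta$ in all $d$ directions. The best step size gives a relative growth of order $(\tau^2+\nu^2)^2/d$ per sample. Integrating from $\tau=d^{-1/2}$ gives $N(d,\nu)$.

## 4. Special Cases

**Gaussian noise.** Here the coverage of the crossed band solves a form of Kepler's equation.

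**Proposition 4.1 (Coverage under Gaussian Noise).** *If $f$ is Gaussian, then*

$$\alpha_\times+\frac{\sin(\pi\alpha_\times)}{\pi}=\alpha .$$

| Nominal coverage | 80% | 90% | 95% | 99% |
|---|---|---|---|---|
| Coverage of the crossed band | 48.2% | 59.6% | 68.3% | 81.6% |

As $\alpha\to1$, the miscoverage is asymptotic to $(6(1-\alpha)/\pi^2)^{1/3}$.

**Skewed noise.** Nondegeneracy can be checked without computing $s_*$.

**Proposition 4.2 (Nondegenerate Skew).** *Let $1/3\le\hat\alpha\le1$. If $f'<0$ and $h/f'$ is strictly monotone on $(0,\infty)$, then the skew is nondegenerate. This holds for the skew-normal density $f_1=2\varphi\,(1-\bar\Phi)$.*

**Bounded features.** With uniform features, the crossed band can be a local minimum even with infinite data.

**Proposition 4.3 (A Crossed Local Minimum).** *Let $X$ be uniform on $[-1,1]^d$ and $\nu=0$. For some $s>0$, the bounds $\beta^\top x\pm sx_1$ form a strict local minimum of the population RQR risk, with coverage below $\alpha$.*

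## 5. Conclusion

Permutation invariance leaves the ordering of the bounds to the optimizer. In the Gaussian linear model this costs $d^3$ samples, during which the intervals under-cover by a large and explicit amount. Asymmetric noise shortens the delay, and an ordered initialization removes it.

Our theorems concern linear outputs, one-pass SGD with steps at most $\gamma_0/d$, and skew below a fixed constant. They do not cover the ReLU networks trained with Adam by Pouplin et al. (2024). Determining which architectures and optimizers order the bounds by themselves is a natural next question.

## Appendix A. Theory and Proofs

Constants $c,C>0$ may change between lines. They never depend on $d,n,\nu$ or the step sizes. The variables $Z,Z'$ are independent standard normals.

### A.1 Reduction to Five Statistics

Write

$$m=\tfrac12(\mu_1+\mu_2)-\beta^\top X=a+u^\top X,\qquad r=\tfrac12(\mu_2-\mu_1)=b+\theta^\top X,\qquad e=\zeta-m .$$

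Then $\mathcal L=\rho_\alpha(e^2-r^2)+2\lambda e^2$. One SGD step adds $\eta g_m(1,X)$ to $(a,u)$ and $\eta g_r(1,X)$ to $(b,\theta)$, where

$$g_m=(\hat\alpha-\mathbb I_{|e|<|r|})\,e,\qquad g_r=(\alpha-\mathbb I_{|e|<|r|})\,r .$$

Let $\ell(m,r)=\frac12\mathbb E_\zeta\mathcal L$. Put $\chi=\mathbb P_\zeta(|\zeta-m|<|r|)$ and $\psi=|r|\,(f_\nu(m+r)+f_\nu(m-r))$. The function $\ell$ is $C^2$ and is smooth where $r\ne0$. Its gradient $-\mathbb E_\zeta(g_m,g_r)$ has linear growth, and

$$\ell_r=r(\chi-\alpha),\qquad \ell_{rr}=\chi-\alpha+\psi,\qquad \ell_{mm}=\hat\alpha-\chi+\psi . \tag{2}$$

The risk $R=\mathbb E\,\ell(m,r)$ depends only on $\nu$ and the state

$$\xi=(a,b,p,U,T),\qquad p=u^\top\theta,\quad U=|u|^2,\quad T=|\theta|^2 .$$

It is smooth on the convex set $\mathcal D=\{p^2\le UT,\ T>0\}$, up to the boundary $p^2=UT$. To see this, integrate $\mathbb E\,\ell\big(a+p(r-b)/T+\sqrt{U-p^2/T}\,Z',\,r\big)$ against the $\mathcal N(b,T)$ density of $r$. All $m$-derivatives of $\ell$ have polynomial growth, and differentiation in the conditional variance acts as $\frac12\partial_m^2$.

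Gaussian integration by parts gives $R_p=R_{ab}$ and $R_T=\frac12R_{bb}$. It also shows that the first-order drift of the state is the vector field $\dot\xi=F(\xi)$ given by

$$\begin{aligned}&\dot a=-R_a,\qquad \dot b=-R_b,\qquad \dot p=-(R_{aa}+R_{bb})p-R_{ab}(U+T),\\ &\dot U=-2R_{aa}U-2R_{ab}p,\qquad \dot T=-2R_{bb}T-2R_{ab}p .\end{aligned} \tag{3}$$

The remaining part of the increment $\Delta\xi$ is $\eta^2|X|^2(0,0,g_mg_r,g_m^2,g_r^2)$. Put $G=\mathbb E(0,0,g_mg_r,g_m^2,g_r^2)$, which is smooth on $\mathcal D$ for the same reason as $R$. The variables $g_m,g_r$ involve only two directions of $X$. Hence, conditionally on a state in a bounded set and for $\eta\le1/d$,

$$\mathbb E\Delta\xi=\eta F+d\eta^2G+O(\eta^2),\qquad \mathbb E|\Delta\xi|^j\le C_j\eta^j . \tag{4}$$

For a smooth $V$ whose derivatives have polynomial growth, write $\dot V=\nabla V\cdot F$. Taylor's formula gives

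$$\mathbb E\Delta V=\eta\dot V+d\eta^2\,\nabla V\cdot G+O(\eta^2). \tag{5}$$

**Lemma A.1 (Tracking).** *Consider solutions of (3) with $\nu=0$ that stay in a compact subset of $\mathcal D$ for a fixed time. Let $\epsilon$ be small. Suppose SGD starts within $\epsilon$ of such a solution, with $|\nu|\le\epsilon$ and $d\eta_t\le\epsilon$. With probability $1-O_\epsilon(1/d)$, it stays within $C\epsilon$ of that solution, where time is measured by $\sum\eta_t$.*

*Proof.* Stop SGD when it leaves a compact relative neighborhood of the solutions in $\mathcal D$, on which $F$ is Lipschitz. By (4), its martingale part has total variance at most $C\sum\eta_t^2=O(1/d)$. The accumulated drift error is $O(\epsilon)$. Apply Doob's inequality and Grönwall's lemma. ∎

**Lemma A.2 (Confinement).** *Let $W$ be a polynomial and $\mathcal O$ a bounded set of states, with $\dot W\le-c$ on $\mathcal O\cap\{W\ge\frac12\}$. Suppose that initially $W\le\frac12$ and that $d\max\eta_t$ is small enough. The probability that $W$ exceeds 1 at or before the first exit from $\mathcal O$ is at most $C\sum\eta_t^4$.*

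*Proof.* Put $y=(W-\frac12)_+$. By (4) and (5), on $\mathcal O$,

$$\mathbb E\Delta(y^4)\le-c\eta y^3+C\eta^2y^2+C\eta^4\le C'\eta^4 .$$

Sum up to the stopping time and apply Markov's inequality. ∎

### A.2 The Flow under Symmetric Noise

Let $\xi_\times=(0,0,0,0,s_*^2)$, and define $r_0>0$ by $\int_{-r_0}^{r_0}f=\alpha$.

**Lemma A.3 (Limits of the Flow).** *Let $\nu=0$ and start (3) with $a=p=0$ and $T>0$. If $b=0$, the flow converges to $\xi_\times$. If $b\ne0$, it converges to $(0,\pm r_0,0,0,0)$, with the sign of $b$.*

*Proof.* By symmetry of the noise, $a=p=0$ is preserved. With $U=v^2$ and $T=s^2$, the system is the gradient flow of the $C^2$ function $\mathbb E\,\ell(vZ',b+sZ)$:

$$\dot b=-R_b,\qquad \dot v=-vR_{aa},\qquad \dot s=-sR_{bb}.$$

In particular $s$ stays positive. The function is at least $c\,\mathbb E|v^2Z'^2-(b+sZ)^2|-C(1+|v|)$. This expectation is homogeneous of degree two and positive away from the origin, so trajectories are bounded.

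We first show that $bR_{bb}>R_b$ when $b,s>0$. By (2),

$$R_b/b=\int_0^\infty\mathbb P(|\zeta-vZ'|<t)\,\pi_b(t)\,dt-\alpha,$$

where $\pi_b$ is the probability density proportional to $t\sinh(bt/s^2)e^{-t^2/(2s^2)}$. Up to an additive constant, its score in $b$ is $(t/s^2)\coth(bt/s^2)$, which increases strictly in $t$. So $\partial_b(R_b/b)$ is the covariance of two strictly increasing functions and is positive, as claimed.

Next we list the critical points.

- If $s\neq0$, then $R_{bb}=0$. By (2), $R_{aa}+R_{bb}=2\lambda+2\mathbb E\psi>0$, so $v=0$. The inequality above forces $b=0$. Then $R_{bb}=\mathbb E[Z^2\chi(0,sZ)]-\alpha$, so $|s|=s_*$.
- If $s=0$, then $b=0$ or $\mathbb E\chi=\alpha$. In both cases $R_{aa}>0$, so $v=0$ and $b\in\{0,\pm r_0\}$.

A bounded gradient trajectory with finitely many critical points converges to one of them. The limit is not the origin, because near the origin

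$$\tfrac12\tfrac{d}{dt}(b^2+s^2)=\mathbb E[r^2(\alpha-\chi)]\ge\alpha\mathbb Er^2-C\mathbb E|r|^3>0 .$$

If $b=0$ initially, it stays zero. If $b>0$, then $b/s$ has derivative $(bR_{bb}-R_b)/s>0$, which leaves only the limit with $b=r_0$. The case $b<0$ is symmetric. ∎

**Lemma A.4 (Descent).** *Let $\mathcal K\subset\mathcal D\cap\{a=p=0,\ b\ne0\}$ be compact. There is $\epsilon>0$ such that the following holds uniformly over starting states within $\epsilon$ of $\mathcal K$ and over $|\nu|\le\epsilon$. If the constant step size satisfies $d\eta\to0$, $n\eta\to\infty$ and $n\eta^4\to0$, then $\mathrm{CCE}\to0$ in probability.*

*Proof.* We may take $b>0$. For $\nu=0$, the Hessian of $\ell$ at its critical point $(0,r_0)$ is $\mathrm{diag}(2\lambda+\psi,\psi)$, which is positive definite. For small $\nu$ there is thus a nearby critical point $(m_\nu,r_\nu)$ with uniformly positive definite Hessian. By (2), $\chi(m_\nu,r_\nu)=\alpha$.

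Let $\mathbf v=(m-m_\nu,r-r_\nu)$ and

$$H=\mathbb E|\mathbf v|^2=(a-m_\nu)^2+(b-r_\nu)^2+U+T .$$

The gradient of $\ell$ differs from its linearization at the critical point by at most $C|\mathbf v|^2$. Therefore

$$\dot H=-2\mathbb E[\mathbf v\cdot\nabla\ell]\le-2cH+CH^{3/2}\le-cH$$

whenever $H\le H_0$, for a fixed $H_0>0$.

By Lemma A.3 and compactness, the $\nu=0$ flow carries $\mathcal K$ into the forward-invariant set $\{H<H_0/4\}$ by a common finite time. By Lemma A.1, SGD reaches $H\le H_0/2$ in $O(1/\eta)=o(n)$ steps with probability tending to one. By Lemma A.2 applied to $H/H_0$, it then stays in $\{H\le H_0\}$ with probability tending to one.

In that region (5) gives $\mathbb E\Delta H\le-c\eta H+Cd\eta^2$. Iterating this for the process killed on exit shows that $H\to0$ in probability. Since $\chi$ is Lipschitz, $\mathrm{CCE}\le C\sqrt H$. ∎

### A.3 The Neighborhood of the Crossed Band

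Evaluate derivatives at $\xi_\times$ with $\nu=0$. There $R_{bb}=0$, so (2) gives

$$\alpha-\alpha_\times=\mathbb E\psi>0. \tag{6}$$

The following three constants are positive:

$$\begin{aligned}k_a&=R_{aa}=2\lambda+2\mathbb E\psi,\\ k_q&=R_{aa}+s_*^2R_{aabb}=\mathbb E[Z^2\ell_{mm}]=2\lambda+\mathbb E[Z^2\psi],\\ k_\tau&=\tfrac13s_*^2R_{bbbb}=\tfrac23s_*^2\,\partial_T\,\mathbb E[Z^2\chi(0,\sqrt TZ)] .\end{aligned}$$

Also put $k_\nu=R_{a\nu}$, $j_a=s_*R_{aabb}$ and $j_\nu=s_*R_{abb\nu}$. Define

$$\tau=b/\sqrt T,\quad q=p/s_*^2,\quad z=|a|+|\nu|,\quad A=k_aa+k_\nu\nu,\quad J=j_aa+j_\nu\nu .$$

In test functions, we replace $T^{-1/2}$ by a smooth bounded extension on $T<s_*^2/2$.

When $p=U=0$,

$$R_a=\int y\,f_\nu(y+a)\big(\mathbb P(|b+\sqrt TZ|>|y|)-\hat\alpha\big)\,dy .$$

Differentiating gives $(k_a,k_\nu)=-2(I_1[f'],I_1[h])$ and $(j_a,j_\nu)=4s_*^{-2}(I_2[f'],I_2[h])$. Thus, under either hypothesis of Theorem 3.2,

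$$A^2+J^2\ge cz^2 . \tag{7}$$

Without these hypotheses we still have $J^2+z^2\le C(A^2+\nu^2)$, since $k_a>0$.

**Lemma A.5 (Local Expansion).** *If $z,|\tau|,|q|,U$ and $|T-s_*^2|$ are at most a small $\delta$, then, with constants independent of $\delta$,*

$$\begin{aligned}\dot a&=-A+O(\delta z+|\tau q|),\\ \dot q&=-k_qq-J\tau+O(\delta|q|+\delta z|\tau|),\\ \dot\tau&=k_\tau\tau^3-Jq+O(\delta|\tau|^3+\delta z|q|+|\tau|q^2).\end{aligned}$$

*Proof.* The system has two symmetries. Exchanging the outputs negates $(\tau,q)$. Reflecting the noise and the midpoint error negates $(a,\nu,q)$.

At $z=0$, these symmetries make $\dot a$ odd in $\tau$ and in $q$ separately, so it is $O(|\tau q|)$. Its gradient in $(a,\nu)$ is $-(k_a,k_\nu)+O(\delta)$. This gives the first line.

At $q=0$, the function $\dot q$ is odd in $\tau$ and in $(a,\nu)$ separately. By (3), its mixed derivatives in these variables are $-(j_a,j_\nu)+O(\delta)$. Also $\partial_q\dot q=-k_q+O(\delta)$, using $R_p=R_{ab}$. This gives the second line.

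Finally,

$$\dot\tau=T^{-1/2}\big(bR_{bb}-R_b+bpR_{ab}/T\big).$$

At $q=0$ the risk is even in $b$, for all values of the other variables. The terms linear in $b$ therefore cancel, leaving $k_\tau\tau^3+O(\delta|\tau|^3)$. The derivative $\partial_q\dot\tau$ has the same symmetries as $\dot a$, and its gradient in $(a,\nu)$ is $-(j_a,j_\nu)+O(\delta)$. So it equals $-J+O(\delta z+|\tau q|)$. Integrating in $q$ gives the third line. ∎

Put $D=q^2+\tau^2(z^2+\tau^2)$. For fixed coefficients, let $V=\tau^2(1+c_1A^2)+c_2q^2+c_3J\tau q$. Lemma A.5 gives

$$\begin{aligned}\dot V={}&2k_\tau\tau^4-2c_1k_aA^2\tau^2-2c_2k_qq^2-c_3J^2\tau^2\\&-(2+2c_2+c_3k_q)J\tau q-c_3j_aA\tau q+O(\delta D).\end{aligned} \tag{8}$$

The two main proofs use (8) with different coefficients.

**A region that can be left only through $\tau$.** For $\delta_1\le\delta^3$ and $|\nu|\le\delta_1^2$, define

$$W=\frac{U+(T-s_*^2)^2}{\delta^2}+\frac{a^2+q^2}{\delta_1^2},\qquad \mathcal B=\{W\le1,\ |\tau|\le\delta\}.$$

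On $\mathcal B$, Lemma A.5 gives

$$\tfrac d{dt}(a^2+q^2)=-2k_aa^2-2k_qq^2+O(\delta\delta_1^2).$$

From (3), and because $R_{bb}$ is even in $b$ at $p=0$,

$$\dot U=-2k_aU+O(\delta^3),\qquad \dot T=-3k_\tau(T-s_*^2)+O(\delta^2).$$

Hence $\dot W\le-cW+C\delta$, with $c,C$ independent of $\delta,\delta_1$. For small $\delta$, Lemma A.2 therefore applies to $W$ on $\mathcal B$.

**Lemma A.6 (Arrival).** *Given $\delta,\delta_1$, there are $t_0,\nu_0,\gamma_0>0$ such that the following holds for $|\nu|\le\nu_0$, $\eta_t\le\gamma_0/d$ and the standard initialization. Let $n_0$ be the first step at which $\sum\eta_t\ge t_0$, or $n$ if there is none. At step $n_0$, the quantity $d(\tau^2+q^2)$ is bounded in probability. With probability tending to one, $c\le T\le C$ at that step, and $W\le\frac12$ if the sum has reached $t_0$.*

*Proof.* The initial state converges in probability to $(0,0,0,|\beta|^2+\frac12,\frac12)$, and $d(b^2+p^2)$ is initially bounded in probability. Lemmas A.3 and A.1 give the claims about $T$ and $W$.

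The components $F_b,F_p,G_p$ vanish at $b=p=0$ by the exchange symmetry. Near the tracked trajectory, (5) thus gives

$$\mathbb E\Delta(b^2+p^2)\le C\eta(b^2+p^2)+C\eta^2 .$$

Since $\sum_{t\le n_0}\eta_t^2=O(1/d)$, Grönwall's lemma for the stopped process proves the remaining claim. ∎

### A.4 Proof of Theorem 3.1

**One step.** Take $Q=\tau^2(1+KA^2)+q^2$. In (8), bound the cross term by

$$4|J\tau q|\le\tfrac12k_qq^2+C\tau^2(A^2+\nu^2).$$

Choose $K$ large and then $\delta$ small. On $\mathcal B$ we obtain $Q\le2(\tau^2+q^2)$ and

$$\dot Q\le-k_qq^2+C\tau^2(\tau^2+\nu^2).$$

Moreover $G_T=\mathbb Eg_r^2\ge\min(\alpha,1-\alpha)^2\,T$ and $G_p=O(|\tau|+|q|)$. So $\nabla Q\cdot G\le-c\tau^2+Cq^2$. For small $\gamma_0$, (4) and (5) now give

$$\mathbb E\Delta Q\le Q\big(C\eta(Q+\nu^2)-cd\eta^2\big)+C\eta^2,\qquad \mathbb E(\Delta Q)^2\le C\eta^2Q+C\eta^4 .$$

Put $y=d^2Q^2$. We use the inequalities $C\eta\nu^2\le\frac c2d\eta^2+C'\nu^4/d$ and $C\eta^2Q\le\frac c2d\eta^2Q^2+C'\eta^2/d$. They give, on $\mathcal B$,

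$$\mathbb E[y+\Delta y]\le y\,\exp\!\big(C\eta Q-cd\eta^2+C\nu^4/d\big)+Cd\eta^2. \tag{9}$$

**Blocks.** If $\sum\eta_t<t_0$, Lemma A.6 already gives $\tau\to0$. Otherwise it allows us to start at step $n_0$ with $W\le\frac12$ and $Q\le M/d$, where $M$ is an arbitrarily large constant.

Divide the remaining steps into consecutive blocks, closing a block as soon as its sum of $d\eta_t^2$ reaches 1. Each such sum is at most 2, and there are at most $1+n/d$ blocks. If block $j$ has $n_j$ steps, Cauchy–Schwarz bounds its sum of step sizes by $\sqrt{2n_j/d}$. Define

$$Q_j=\min\big(\delta^2,\ c'\sqrt{d/n_j}\big),$$

with $c'$ so small that $CQ_j\sqrt{2n_j/d}\le c/2$ for the constants in (9).

Stop the process when $W>1$, or when $Q>Q_j$ at a state of block $j$, including its two endpoints. Until then the state lies in $\mathcal B$. Let $m_j$ be the expectation of $y$ at the start of block $j$, restricted to the event of no stop in earlier blocks. Iterating (9) over a closed block gives

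$$m_{j+1}\le e^{Cn_j\nu^4/d}\big(e^{-c/2}m_j+C'\big).$$

By induction, $m_j\le C_M\exp(C\nu^4\sum_{i<j}n_i/d)$.

Now freeze the process if it stops within block $j$, and discard the negative term in (9). On the event of no earlier stop, the expected final value of $y$ in the block is at most $C_M\Lambda$, where $\Lambda=e^{Cn\nu^4/d}$. By Markov's inequality, the probability of stopping in block $j$ because of $Q$ is at most

$$\frac{C_M\Lambda}{d^2Q_j^2}\le C_M'\Lambda\Big(\frac1{d^2}+\frac{n_j}{d^3}\Big).$$

Summing over blocks, and using Lemma A.2 for $W$, we get

$$\mathbb P(\text{stop})\le C_M\Lambda\,\frac{n+d}{d^3}+\frac{Cn}{d^4}. \tag{10}$$

**Conclusion.** Write $x=d\nu^2\le d$ and $n=\epsilon_dN$, with $\epsilon_d\to0$. Then

$$\Lambda\le(2+x)^{C\epsilon_d},\qquad \frac n{d^3}=\epsilon_d\,\frac{\log(2+x)}{(1+x)^2},$$

so (10) tends to zero. The final state therefore lies in $\mathcal B$ with probability tending to one. Also $\mathbb E[Q^2;\text{no stop}]\le C_M\Lambda/d^2\to0$, so $\tau\to0$ in probability.

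We have $\mathbb P_X(\mu_1>\mu_2)=\bar\Phi(\tau)\to\frac12$. Since $\chi\le C|r|$, $b\to0$ and $T\le C$, a fixed positive fraction of inputs has coverage below $\alpha/2$. This proves (a). The marginal coverage is continuous in $(\xi,\nu)$ and equals $\alpha_\times$ at $(\xi_\times,0)$. Taking $\delta$ small proves (b). ∎

### A.5 Proof of Theorem 3.2

Put $\gamma=(N/n)^{1/3}\to0$, $\omega=\nu^2+1/d$ and $\sigma=\nu^2+\sqrt\eta$. Then $\eta=\gamma\omega/d$ and $N=d\omega^{-2}\log(2+d\nu^2)$. For small $\nu_0$ and large $d$,

$$\sqrt\gamma\,\omega\le\sigma\le1,\qquad d\eta\le\sqrt\gamma\,\sigma,\qquad n\eta\to\infty,\qquad n\eta^4\to0. \tag{11}$$

By Lemma A.6, after $o(n)$ steps we may assume that $W\le\frac12$ and $\tau^2+q^2\le M/d$.

**A function with positive drift.** Near $\xi_\times$ we have $\mathbb E(\Delta b)^2=\eta^2\mathbb Eg_r^2\ge c\eta^2$ and $\mathbb E(\Delta q)^2\le C\eta^2$. Fix $\epsilon\in(0,1)$ so small that

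$$s_*^{-2}\,\mathbb E(\Delta b)^2-\epsilon\,\mathbb E(\Delta q)^2\ge c\eta^2. \tag{12}$$

Define

$$\Xi=\tau^2(1-KA^2)-\epsilon q^2-\frac{2(1-\epsilon)}{k_q}\,J\tau q .$$

In (8), the coefficient of $J\tau q$ vanishes and that of $J^2\tau^2$ is positive. For large $K$, the term in $A\tau q$ is absorbed by those in $A^2\tau^2$ and $q^2$. By (7), it follows that $\dot\Xi\ge cD$ on $\mathcal B$ once $\delta$ is small.

On $\mathcal B$, the gradient of $\Xi$ is $O(|\tau|+|q|)$ and $\nabla\Xi\cdot G=O(\tau^2+q^2)$. The Hessian of $\Xi$ differs by $O(\delta)$ from that of $b^2/s_*^2-\epsilon q^2$. A second-order expansion using (4) and (12) therefore gives, for small $\delta$,

$$\mathbb E\Delta\Xi\ge c\eta(D+\eta)-Cd\eta^2(\tau^2+q^2).$$

Put $\Gamma=q^2+\sigma\tau^2+\tau^4+\eta$, so that $\Gamma\le\frac32(D+\eta)$. By (11) and (4), for large $d$,

$$\mathbb E\Delta\Xi\ge c\eta\Gamma,\qquad \mathbb E|\Delta\Xi|^j\le C\eta^j(\tau^2+q^2+\eta^2)\quad(j=2,3). \tag{13}$$

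**Exit time.** Let $x_0=K'\eta/\sigma$ with $K'\ge1$. Define $\Psi$ by $\Psi(0)=0$ and

$$\Psi'(x)=\frac1{(x_++x_0)(x_++x_0+\sigma)} .$$

Moving the argument by $t$ changes $\Psi'$ by a factor of at most $(1+|t|/x_0)^2$. Hence

$$\Psi(x+t)-\Psi(x)\ge\Psi'(x)\big(t-t^2/x_0-|t|^3/x_0^2\big).$$

With $t=\Delta\Xi$, (13) bounds the expectation of the two error terms by $C\eta\Gamma/K'$. So for large $K'$,

$$\mathbb E\Delta\Psi(\Xi)\ge c\eta\,\Psi'(\Xi)\,\Gamma .$$

Completing the square in $q$ shows that $\Xi_+\le C\tau^2$. Also $x_0\sigma+x_0^2\le C\eta$. Thus $1/\Psi'(\Xi)\le C\Gamma$, and $\mathbb E\Delta\Psi(\Xi)\ge c\eta$ throughout $\mathcal B$.

Next,

$$\sup\Psi=\frac1\sigma\log\Big(1+\frac\sigma{x_0}\Big)\le\frac{\log(3+2d\nu^2/\gamma)}{\sqrt\gamma\,\omega}\le\frac{C\log(2+d\nu^2)}{\gamma\omega}.$$

At the start $\Xi\ge-CM/d$, and $\Psi'\le1/\eta$, so $\Psi(\Xi)\ge-CM/(\gamma\omega)$. By optional stopping, the expected number of steps needed to leave $\mathcal B$ is at most

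$$\frac{C_M\log(2+d\nu^2)}{\eta\gamma\omega}=C_M\gamma^{-2}N=C_M\gamma n=o(n).$$

**After the exit.** With probability tending to one, the exit occurs before step $n/2$. By Lemma A.2 and (4), except with probability $O(n\eta^4)$, it occurs with $W\le1$ and with an increment of length at most $\delta_1$. The exit state is then within $C\delta_1$ of

$$\mathcal K=\{\xi\in\mathcal D:\ a=p=0,\ |\tau|=\delta,\ U+(T-s_*^2)^2\le\delta^2\}.$$

This compact set depends only on $\delta$. Choose $\delta_1$, and then $\nu_0$, small enough for Lemma A.4 to apply to it. That lemma and the strong Markov property finish the proof. ∎

### A.6 Proof of Theorem 3.3

For (a), apply Lemma A.4 to the single point $(0,b_\circ,0,|\beta|^2+\frac12,\frac12)$.

For (b), consider one output. Let $y_*$ be its target noise quantile and $\mathbb F$ the distribution function of the noise. Let $\mathbf w\in\mathbb R^{d+1}$ be its parameter error and put $v=\mathbf w^\top(1,X)$. Then

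$$\mathbb E\Delta|\mathbf w|^2\le-2\eta\,\mathbb E\big[v\,(\mathbb F(y_*+v)-\mathbb F(y_*))\big]+(d+1)\eta^2 .$$

The expectation on the right is nonnegative and $n(d+1)\eta^2\le2$. By the maximal inequality for nonnegative supermartingales, $\max_t|\mathbf w_t|$ is bounded in probability.

On $\{|\mathbf w|\le M\}$ that expectation is at least $c_M|\mathbf w|^2$, because $v$ is Gaussian and $f_\nu$ is bounded below on compact sets. Iterating for the process killed on exit bounds its final mean squared error by $M^2e^{-2c_Mn\eta}+C_Md\eta\to0$. Both outputs therefore converge in $L^2(\mathbb P_X)$ to their quantiles, in probability, and $\mathrm{CCE}\to0$. ∎

### A.7 Proofs for the Special Cases

**Proposition 4.1.** Rescale the noise to unit variance and write $(Z,\zeta)$ in polar coordinates. The squared radius has mean 2 and is independent of the uniform angle. The coverage event is a double wedge of half-angle $\pi\alpha_\times/2$ around the $Z$-axis. So (1) reads

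$$\alpha=\frac4\pi\int_0^{\pi\alpha_\times/2}\cos^2t\,dt=\alpha_\times+\frac{\sin(\pi\alpha_\times)}\pi .\qquad∎$$

**Proposition 4.2.** Consider the probability density on $(0,\infty)$ proportional to $-y^2f'(y)\varphi(y/s_*)$. Under it, $I_1[h]I_2[f']-I_1[f']I_2[h]$ is a positive multiple of the covariance of $h(y)/f'(y)$ and $\kappa(y/s_*)$, where

$$\kappa(x)=\frac{\hat\alpha-2\bar\Phi(x)}{x\varphi(x)} .$$

It suffices to show that $\kappa$ increases strictly. Its derivative has the sign of

$$2x\varphi(x)-(\hat\alpha-2\bar\Phi(x))(1-x^2).$$

For $x\ge1$ this is positive because $2\bar\Phi(1)<1/3$. For $0<x<1$ it is smallest when $\hat\alpha=1$. In that case it vanishes at zero and has derivative $2x(1-2\bar\Phi(x))>0$.

For the skew-normal density, $f=\varphi$ and $h/f'=-(1-2\bar\Phi(y))/y$. This is strictly monotone because $1-2\bar\Phi$ is strictly concave on $(0,\infty)$ and vanishes at zero. ∎

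**Proposition 4.3.** Choose $s>0$ with $\mathbb E[X_1^2(\chi(0,sX_1)-\alpha)]=0$. Since $\chi(0,sX_1)$ increases strictly with $|X_1|$, we have $\mathbb E\chi<\alpha<\chi(0,s)$.

By symmetry, $(a,u,b,\theta)=(0,0,0,se_1)$ is a critical point with diagonal Hessian. By (2), the entries for $u_1$ and $\theta_1$ are at least $\mathbb E[X_1^2\psi]>0$. The others are positive multiples of

$$\mathbb E\ell_{mm}=\hat\alpha-\mathbb E\chi+\mathbb E\psi>0\qquad\text{or}\qquad\mathbb E\ell_{rr}=\frac{\ell_r(0,s)}s=\chi(0,s)-\alpha>0 .$$

The Hessian is therefore positive definite. ∎
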